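\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\R{\mathbb{R}}\def\T{\mathbb{T}}\def\Hb{\mathbb{H}}
\def\Ac{\mathcal{A}}\def\Cc{\mathcal{C}}\def\Dc{\mathcal{D}}\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}\def\Gc{\mathcal{G}}\def\Kc{\mathcal{K}}\def\Lc{\mathcal{L}}
\def\Pc{\mathcal{P}}\def\Rc{\mathcal{R}}\def\Vc{\mathcal{V}}
\def\eps{\varepsilon}\def\1{\mathbf{1}}\def\la{\langle}\def\ra{\rangle}
\def\gm{\gamma_{\min}}\def\cm{c_{\min}}\def\at{\tilde\alpha}
\DeclareMathOperator{\dv}{div}

\title{A Kesten--Stigum Theorem for Games with Branching}
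\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean field games are usually justified along a sequence of games with more and more players. A branching population becomes large by itself, so one may ask whether the mean field game emerges inside one game started from one ancestor. We study this question on the torus, for bounded drift controls with quadratic cost, a smooth coupling through the composition of the population, and position-dependent, everywhere supercritical reproduction. Closed-loop Nash equilibria exist. In each of them, almost surely on survival, the composition is asymptotic to that of a random flow which solves the stochastic mean field game system up to a vanishing error. The ratio of the true population size to the mean field size converges. Its limit is positive on survival under the $L\log L$ condition and is zero otherwise. No monotonicity or uniqueness is assumed. We then consider symmetric pair interactions with bounded offspring variance. If the rates are close to constants for which all steady states are nondegenerate, the population divided by an exponential, whose rate may be random, converges on survival to a positive multiple of a steady state. An example shows that for general rates the composition may keep moving forever.
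\end{abstract}

\section{Introduction}

Mean field games (MFG) were introduced by Lasry and Lions~\cite{LL} and by Huang, Malham\'e and Caines~\cite{HMC} to describe Nash equilibria among many small agents. Deriving them from finite games is most delicate in closed loop, where the other agents can react to a deviation. Cardaliaguet, Delarue, Lasry and Lions~\cite{CDLL} obtained convergence with a rate when the master equation has a smooth solution. Other quantitative results, under monotonicity or other structural conditions, are due to Possama\"i and Tangpi~\cite{PT} and to Cirant, Jackson and Redaelli~\cite{CJR}. Without such conditions, Lacker~\cite{Lacker} proved by compactness that limits of closed-loop equilibria are weak, that is random, solutions of the MFG; see also~\cite{LLF}. In each of these games the set of players is fixed.

Claisse, Ren and Tan~\cite{CRT} introduced MFG with branching, in which agents die, leave children, and minimize the cost of their own life. They proved existence of solutions and built approximate equilibria for a large number of founders. They left open the converse problem, which is to describe the true equilibria of the finite game. Propagation of chaos for interacting branching diffusions without strategic behaviour has since been studied by Cao, Ren and Tan~\cite{CaoRT}.

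Branching suggests a stronger form of this problem. For independent particles, the theorem of Kesten and Stigum~\cite{KS}, extended to diffusions by Asmussen and Hering~\cite{AH}, says that the population $Z_t$ issued from one ancestor behaves like $Wm_t$. Here $m$ solves a linear equation, and $W$ is nontrivial exactly when the offspring law has an $L\log L$ moment. Does this remain true when the particles play a Nash equilibrium, with the MFG system in place of the linear equation?

In this paper we answer this question for a version of the model of~\cite[Section~3]{CRT}. The state space is the torus, the horizon is infinite and the controls are bounded. The death rate $\gamma(x)$ and the net growth rate $c(x)$ are smooth and positive. The agents interact smoothly through the composition $\mu_t=Z_t/N_t$, where $N_t$ is the population size. Agent $k$ follows $dX^k_t=\alpha^k_t\,dt+\sqrt2\,dB^k_t$ from its birth $S_k$ to its death $T_k$, and minimizes
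\[
 \E\Big[\int_{S_k}^{T_k}\Big(\tfrac12|\alpha^k_t|^2+f(X^k_t,\mu_t)\Big)dt\Big].
\]
With every Nash equilibrium we associate an adapted pair $(u,m)$ satisfying
\begin{equation}\label{eq:mfg}
\begin{aligned}
 du_t&=-\big(\Delta u_t-\tfrac12|Du_t|^2-\gamma u_t+f(\cdot,m_t/|m_t|)+e_t\big)\,dt+dM_t,\\
 \partial_tm_t&=\Delta m_t+\dv(m_tDu_t)+c\,m_t,
\end{aligned}
\end{equation}
where $|m_t|$ is the total mass and $M$ is a martingale, as is usual for weak solutions. Theorem~\ref{thm:KS} states that, almost surely on survival,
\[
 e_t\longrightarrow0\qquad\text{and}\qquad \frac{Z_t-W\,n\,m_t}{n|m_t|}\longrightarrow0,
\]
where $n\ge1$ is the number of founders. Moreover $W>0$ if the $L\log L$ condition holds, and $W=0$ if it fails. The equilibrium need not be symmetric or Markovian. When the offspring variance is bounded, we also obtain an error of order $n^{-1/2}$, uniformly over all times.

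The classical proofs are not available here. Families are not independent, and $m_t$ is not the mean population. The usual additive martingale is also lost, because the reproductive value of an agent depends on future strategies, which may react to present fluctuations. We compare $Z$ and $m$ path by path, in the spirit of stochastic approximation~\cite{Benaim}, with the customary truncation of large litters. This requires the strategic errors to be summable over the whole history. We obtain this from a bound on the total influence of the agents, including the influence of their deaths. The principle that noise limits total influence goes back to~\cite{FLP,AS} and also underlies~\cite{Lacker}.

Next we ask when $m_t$ can be replaced by a pure exponential profile. We consider symmetric pair interactions and bounded offspring variance. For constant rates we use a Lyapunov functional of the kind found by H\"ofer~\cite{Hofer} for deterministic potential MFG; an earlier version of the idea is due to Hofbauer and Sorger~\cite{HS}. Position-dependent rates create natural selection, which destroys this structure. We repair it when selection is weak and the steady states are nondegenerate, and obtain $e^{-\lambda t}Z_t\to W_\infty\rho_\infty$ with $\rho_\infty$ a steady state (Theorem~\ref{thm:weak}). Two features have no analogue for independent particles. There are games in which the exponent $\lambda$ is random in every Nash equilibrium. There are others in which every equilibrium, with positive probability, never settles (Theorem~\ref{thm:example}).

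The paper is organized as follows. Section~\ref{sec:form} defines the game and the pair $(u,m)$. Section~\ref{sec:KS} proves the Kesten--Stigum theorem, and Section~\ref{sec:steady} studies convergence to steady states. Two existence proofs are given in the appendices.

\paragraph{Notations.}
(i) Let $\T=(\R/2\pi\mathbb Z)^d$, with normalized Lebesgue measure $dx$, and let $\Pc$ be the set of probability measures on $\T$. Measures are identified with their densities when these exist. A nonzero finite positive measure $\nu$ has mass $|\nu|$ and normalization $\bar\nu=\nu/|\nu|$.

\noindent(ii) We write $\|\cdot\|_j$ for the norm of $C^j(\T)$ and $\|\cdot\|_{-j}$ for its dual norm. We set $r=d+4$ and $\Hb=H^{d+2}(\T)\subset C^2(\T)$. The norm $\|\cdot\|_{-r}$ metrizes weak convergence on $\Pc$.

\noindent(iii) Agents have Ulam--Harris labels: the children of $k$ are $k1,k2,\dots$ We write $\E_t$ and $\P_t$ for conditioning on $\Fc_t$.

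\section{Formulation of the Problem}\label{sec:form}

\subsection{Games with Branching}

An agent at $x$ dies at rate $\gamma(x)$ and then leaves $\ell\ge0$ children with probability $p_\ell(x)$. The following conditions hold throughout the paper.

\begin{Assumption}\label{ass:main}
{\rm(i)} Each $p_\ell$ is continuous. The functions $\gamma$ and $c:=\gamma\sum_\ell(\ell-1)p_\ell$ are smooth, with minima $\gm>0$ and $\cm>0$.

\noindent{\rm(ii)} The map $\mu\mapsto f(\cdot,\mu)$ is continuous from $\Pc$ to $C^j(\T)$ for every $j$.

\noindent{\rm(iii)} The control set $A$ is the closed centered ball of $\R^d$ with a finite radius
\[
 R\ \ge\ R_0:=\gm^{-1}\big(\sup|D_xf|+\gm^{-1}\sup|f|\,\sup|D\gamma|\big).
\]
\end{Assumption}

By Dini's theorem, the tail $\tau_y:=\gamma\sum_{\ell>y}(\ell-1)p_\ell$ tends to zero uniformly on $\T$ as $y\to\infty$.

\begin{Definition}
A play with $n\ge1$ founders is a filtered probability space satisfying the usual conditions, with stopping times $S_k\le T_k$, $\Fc_{T_k}$-measurable litter sizes $L_k$, continuous adapted positions $(X^k_t)_{t\ge S_k}$ and predictable $A$-valued controls $\alpha^k$. With $I^k_t:=\1_{S_k<t\le T_k}$, we require the following.
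\begin{itemize}
\item[\rm(i)] Agents $1,\dots,n$ are born at time $0$. Agents $k1,\dots,kL_k$ are born at time $T_k$ at the point $X^k_{T_k}$. For all other labels $S_k=T_k=\infty$. Deaths occur one at a time and do not accumulate in finite time.
\item[\rm(ii)] We have $dX^k_t=I^k_t\alpha^k_t\,dt+\sqrt2\,dB^k_t$, where the $B^k$ are continuous martingales with $d\la B^k,B^{k'}\ra_t=\1_{k=k'}I^k_t\,\mathrm{Id}\,dt$.
\item[\rm(iii)] For all $k$ and $\ell$, the process $\1_{T_k\le t,\,L_k=\ell}-\int_0^tI^k_s(\gamma p_\ell)(X^k_s)\,ds$ is a martingale.
\end{itemize}
\end{Definition}

We set $K_t=\{k:S_k\le t<T_k\}$, $Z_t=\sum_{k\in K_t}\delta_{X^k_t}$ and $N_t=|Z_t|$. The extinction time is $\zeta=\inf\{t:N_t=0\}$, and survival is the event $\{\zeta=\infty\}$. We let $\mu_t=\bar Z_t$ before $\zeta$, and $\mu_t=dx$ from $\zeta$ on. It\^o's formula and Gr\"onwall's lemma give $\E_tN_s\le e^{\|c\|_0(s-t)}N_t$, and show that for $\varphi\in C^2(\T)$
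\begin{equation}\label{eq:ito}
 \la Z_t,\varphi\ra-\int_0^t\sum_{k\in K_s}\big(\Delta\varphi+\alpha^k_s\cdot D\varphi+c\varphi\big)(X^k_s)\,ds\quad\text{is a martingale.}
\end{equation}

Given a predictable $A$-valued process $\beta$, let $\P^{k,\beta}$ be the measure whose density process is the stochastic exponential of $2^{-1/2}\int(\beta-\alpha^k)\cdot dB^k$. Expected residual lifetimes are at most $1/\gm$. Hence this integral is a BMO martingale, and $\P^{k,\beta}$ is a probability equivalent to $\P$~\cite{Kazamaki}. Under it we have a play in which $\beta$ replaces $\alpha^k$. Define
\[
 \Cc_k(\beta):=\int_0^\infty I^k_t\Big(\tfrac12|\beta_t|^2+f(X^k_t,\mu_t)\Big)dt .
\]

\begin{Definition}
A play is a Nash equilibrium if $\E[\Cc_k(\alpha^k)]\le\E^{k,\beta}[\Cc_k(\beta)]$ for all $k$ and $\beta$.
\end{Definition}

This is the closed-loop notion. After a deviation the other controls remain the same functions of the history, so they react to it. They may depend on the whole past of all agents and on additional public signals. The next result is proved in Appendix~\ref{app:nash}.

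\begin{Proposition}\label{prop:exist}
For every initial configuration there is a Nash equilibrium, in symmetric Markov strategies.
\end{Proposition}

\subsection{The Mean Field System}

A \emph{smooth field} is an adapted process which, for every $j$, is c\`adl\`ag in $C^j(\T)$ and bounded there by a deterministic constant. For smooth fields, $dw=-g\,dt+dM$ means that $M_t=w_t-w_0+\int_0^tg_s\,ds$ is a martingale in every Sobolev space. We use It\^o calculus in Hilbert spaces~\cite{Metivier}, and $[M]$ denotes the scalar quadratic variation in $\Hb$.

Let $b$ be a vector-valued smooth field and $a\in C^\infty(\T)$. The propagator $P_{s,t}$ of $\Delta+b\cdot D+a$ is defined pathwise: $\phi_s=P_{s,t}\varphi$ solves $\partial_s\phi+\Delta\phi+b\cdot D\phi+a\phi=0$ for $s\le t$, with $\phi_t=\varphi$. Parabolic regularity and the Gaussian bounds of~\cite{Aronson} give the following facts, with constants depending only on the bounds for $b$ and $a$.
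\begin{itemize}
\item[(P1)] For $t-s\le1$, both $P_{s,t}$ and its adjoint $P^*_{s,t}$ are bounded on every $C^j(\T)$.
\item[(P2)] The kernel of $P_{s,s+1}$ lies between two positive constants, and each of its derivatives in the two space variables is bounded.
\end{itemize}
The two-sided bound in (P2) only requires $b$ to be bounded and measurable. The next two results are proved in Appendix~\ref{app:hjb}.

\begin{Lemma}\label{lem:linear}
If smooth fields satisfy $dw=-(\Delta w+b\cdot Dw-\gamma w+g)\,dt+dM$ on $[0,T]$, then
\[
 \|w_t\|_j\le C_j\,\E_t\Big[e^{-\gm(T-t)}\|w_T\|_j+\int_t^Te^{-\gm(s-t)}\|g_s\|_j\,ds\Big].
\]
Here $C_0=1$, and $C_j$ depends only on the bounds for $b$ and $\gamma$. If the equation holds on $[0,\infty)$, we may take $T=\infty$ and omit the first term.
\end{Lemma}

\begin{Proposition}\label{prop:hjb}
For every play there is a unique smooth field $u$ on $[0,\infty)$ such that
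\begin{equation}\label{eq:hjb}
 du_t=-\big(\Delta u_t-\tfrac12|Du_t|^2-\gamma u_t+f(\cdot,\mu_t)\big)\,dt+dM_t .
\end{equation}
It satisfies $|Du|\le R_0$, and its bounds in $C^j(\T)$ depend only on $\gm$ and on bounds for $f$, $\gamma$ and their space derivatives.
\end{Proposition}

This stochastic HJB equation, in the sense of Peng~\cite{Peng}, describes an outsider who observes the population and has no effect on it. Given an $\Fc_0$-measurable $m_0\in\Pc$, we define $m$ as the pathwise solution of the second equation in~\eqref{eq:mfg}. Then $(u,m)$ satisfies~\eqref{eq:mfg} with
\[
 e_t=f(\cdot,\mu_t)-f(\cdot,\bar m_t).
\]

\section{The Kesten--Stigum Theorem}\label{sec:KS}

We state the theorem in Section~\ref{sub:main}. In Section~\ref{sub:analysis} we compare first the strategies with $-Du$, then the population with $m$, and we complete the proof. The positive constants $C$, $\kappa$ and $\theta_0$ depend only on the data in Assumption~\ref{ass:main}.

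\subsection{Main Result}\label{sub:main}

We write $\at^k_t:=\alpha^k_t+Du_t(X^k_t)$ and $\eta:=n^{-1/2}+\E\|\mu_0-m_0\|_{-r}$.

\begin{Theorem}\label{thm:KS}
Under Assumption~\ref{ass:main}, consider any Nash equilibrium with $n\ge1$ founders and any $\Fc_0$-measurable $m_0\in\Pc$.
\begin{itemize}
\item[\rm(i)] For all $t\ge0$, $\ \E_t\int_t^{t+1}\sum_{k\in K_s}|\at^k_s|^2\,ds\le C$.
\item[\rm(ii)] Survival has positive probability. Almost surely on survival, $N_t$ grows exponentially, $\|\mu_t-\bar m_t\|_{-r}\to0$, and $e_t\to0$ in every $C^j(\T)$.
\item[\rm(iii)] The ratio $N_t/(n|m_t|)$ converges almost surely to a finite limit $W$. If
\begin{equation}\label{eq:LlogL}
 \int_\T\sum_{\ell\ge2}\ell\log\ell\;p_\ell(x)\,dx<\infty,
\end{equation}
then $W>0$ almost surely on survival. Otherwise $W=0$ almost surely.
\item[\rm(iv)] If $\sum_\ell\ell^2p_\ell$ is bounded, then
\[
 \E\Big[\sup_{t<\zeta}e^{\kappa t}\|\mu_t-\bar m_t\|_{-r}\Big]+\E\Big[1\wedge\sup_{t\ge0}\Big|\frac{N_t}{n|m_t|}-1\Big|\Big]\le C\eta .
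\]
\end{itemize}
\end{Theorem}

\begin{Remark}\rm
The sum in (i) is not divided by the population size. In (iv), $\eta\le Cn^{-1/2}$ if $m_0=\mu_0$, or if the founders are independent with law $m_0$. Thus (i) and (iv) also treat the limit $n\to\infty$ in this model, uniformly in time.
\end{Remark}

\subsection{Analysis of the Equilibria}\label{sub:analysis}

\subsubsection{Hamilton--Jacobi--Bellman Equation}

\begin{Proposition}\label{prop:key}
In every Nash equilibrium, for $\theta\in\{0,\theta_0\}$ and $t\ge0$,
\[
 \E_t\int_t^\infty e^{-\theta s}\sum_{k\in K_s}|\at^k_s|^2\,ds\le C\,\E_t\int_t^\infty e^{-\theta s}\1_{s\le\zeta}\,d[M]_s .
\]
\end{Proposition}

\begin{proof}
(i) \emph{Total influence.} Define a predictable $\Hb^d$-valued process $v^k$ by $d\la M,B^k\ra=I^kv^k\,dt$. Let $\int I^k\hat v^k\,dt$ be the compensator of $(M_{T_k}-M_{T_k-})\1_{T_k\le t}$, so that
\[
 \hat v^k_{T_k}=\gamma(X^k_{T_k})\,\E[M_{T_k}-M_{T_k-}\,|\,\Fc_{T_k-}].
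\]
The $B^k$ are orthogonal, so Bessel's inequality bounds $\sum_kI^k\|v^k\|^2_{\Hb}\,dt$ by the continuous part of $d[M]$. For predictable $\omega\ge0$, Jensen's inequality gives
\[
 \E\int\omega I^k\|\hat v^k\|_\Hb^2\,dt\le\|\gamma\|_0\,\E\big[\omega_{T_k}\|M_{T_k}-M_{T_k-}\|_\Hb^2\,\1_{T_k<\infty}\big].
\]
Since the death times are distinct, we obtain
\begin{equation}\label{eq:bessel}
 \E\int\omega\sum_kI^k\big(\|v^k\|_\Hb^2+\|\hat v^k\|_\Hb^2\big)\,dt\le C\,\E\int\omega\,d[M].
\end{equation}

(ii) \emph{First order condition.} Fix $k$ and omit it from $I,X,B,\alpha,\at,v,\hat v$. The remaining cost
\[
 J_t=\E_t[\Cc_k(\alpha)]-\int_0^tI_s\big(\tfrac12|\alpha_s|^2+f(X_s,\mu_s)\big)ds
\]
is bounded by $C$ and vanishes from $T_k$ on. Write $d\la J,B\ra=\sqrt2\,I\pi\,dt$, and let $\Pi_A$ be the projection onto $A$. Take $\beta=\Pi_A(-\pi)$ on $[0,T]$ and $\beta=\alpha$ afterwards. The density process $\Lambda>0$ of $\P^{k,\beta}$ is bounded in $L^2$. Integrating it by parts against the martingale $\E_t[\Cc_k(\alpha)]$ gives
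\[
 0\le\E^{k,\beta}[\Cc_k(\beta)]-\E[\Cc_k(\alpha)]=\frac12\,\E\int_0^T\Lambda I\big(|\beta+\pi|^2-|\alpha+\pi|^2\big)dt .
\]
Hence $\alpha=\Pi_A(-\pi)$ almost everywhere on $\{I=1\}$. Since $-Du(X)\in A$ and $\Pi_A$ is $1$-Lipschitz,
\begin{equation}\label{eq:foc}
 |\at|\le|\pi-Du(X)|.
\end{equation}

(iii) \emph{Comparison with the outsider.} The map $x\mapsto\delta_x$ is $C^2$ with values in the dual of $\Hb$. We may therefore apply the product rule to $\1_{t<T_k}u_t(X_t)=\la\1_{t<T_k}\delta_{X_t},u_t\ra$ for $t\ge S_k$. During the life of the agent, the continuous covariation contributes $\sqrt2\,\dv v(X)\,dt$, and the common jump at $T_k$ has compensator $-\hat v(X)\,dt$. By~\eqref{eq:hjb}, the total drift is
\[
 \tfrac12|Du(X)|^2+\alpha\cdot Du(X)-f(X,\mu)+g,\qquad g:=(\sqrt2\,\dv v-\hat v)(X),
\]
and the covariation with $B$ has density $(\sqrt2Du+v)(X)$. Thus $Y_t=J_t-\1_{t<T_k}u_t(X_t)$ is bounded by $C$, vanishes from $T_k$ on, and has drift $-I(\frac12|\at|^2+g)$. Moreover $d\la Y,B\ra=Iz\,dt$ with $z=\sqrt2(\pi-Du(X))-v(X)$. By~\eqref{eq:foc},
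\[
 |\at|^2\le|z|^2+|v(X)|^2 .
\]

(iv) \emph{Conclusion.} As for quadratic backward equations~\cite{Kobylanski}, we apply It\^o's formula to $F(Y)$, where $F(y)=e^{2y}-1-2y\ge0$. All jump corrections are nonnegative by convexity. We keep only the one at $T_k$, where $Y$ jumps to zero, and we compensate it. Up to a local martingale and an increasing process, $F(Y)$ then has drift
\[
 -F'(Y)\big(\tfrac12|\at|^2+g\big)+2e^{2Y}|z|^2+\gamma(X)\big(YF'(Y)-F(Y)\big)
\]
on $\{I=1\}$. We have $F'(y)\le2e^{2y}$. On the bounded range of $Y$ we also have $yF'(y)-F(y)\ge y^2/C$, $|F'(y)|\le C|y|$ and $F(y)\le Cy^2$. By Young's inequality the drift is therefore at least
\[
 C^{-1}|\at|^2+\theta_0F(Y)-C\big(\|v\|_\Hb^2+\|\hat v\|_\Hb^2\big)
\]
for some $\theta_0>0$. On $\{S_k<\infty\}$, the process $e^{-\theta s}F(Y_s)$ is nonnegative at $S_k\vee t$ and zero at $T_k\vee t<\infty$. After localization we get
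\[
 \E_t\int_t^\infty e^{-\theta s}I|\at|^2\,ds\le C\,\E_t\int_t^\infty e^{-\theta s}I\big(\|v\|_\Hb^2+\|\hat v\|_\Hb^2\big)ds .
\]
We sum over $k$ and apply~\eqref{eq:bessel} with $\omega_s=e^{-\theta s}\1_{t<s\le\zeta}\1_E$ for $E\in\Fc_t$.
\end{proof}

By~\eqref{eq:hjb}, the increments of $M$ over unit intervals are bounded in $\Hb$. Hence $\E_s\big[[M]_{s+1}-[M]_s\big]\le C$, and the case $\theta=\theta_0$ proves Theorem~\ref{thm:KS}(i).

\subsubsection{Fokker--Planck Equation}

We begin with two estimates which hold for arbitrary strategies.

\begin{Lemma}\label{lem:growth}
{\rm(i)} There is $n_0$, depending only on the data, such that in every play
\[
 \E\big[N_t^{-1}\1_{t<\zeta}\big]\le Cn^{-1}e^{-4\kappa t},\qquad\E\big[e^{4\kappa\zeta}\1_{\zeta<\infty}\big]\le\frac{n_0}{n_0+n}.
\]
{\rm(ii)} For Borel $\varphi\ge0$ and $s\in[t+1,t+2]$,
\[
 C^{-1}N_t\int\varphi\,dx\le\E_t\sum_{k\in K_t\cap K_s}\varphi(X^k_s)\le\E_t\la Z_s,\varphi\ra\le CN_t\int\varphi\,dx .
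\]
\end{Lemma}

\begin{proof}
(i) As $y\to\infty$, the function $\gamma\sum_\ell p_\ell\frac{y(\ell-1)}{y+\ell-1}$ converges uniformly to $c$. Choose $n_0\ge2$ so that it exceeds $\cm/2$ for $y\ge n_0$. Before $\zeta$, the drift of $(n_0+N)^{-1}$ is at most $-\frac12\cm N(n_0+N)^{-2}\le-4\kappa(n_0+N)^{-1}$ for small $\kappa$. So $e^{4\kappa(t\wedge\zeta)}/(n_0+N_{t\wedge\zeta})$ is a supermartingale, which gives both bounds.

(ii) It suffices to treat smooth $\varphi$. Let $\phi^\pm\ge0$ solve $\partial_t\phi+\Delta\phi\pm R|D\phi|=0$ with value $\varphi$ at time $s$. The drift of $\la Z,\phi^+\ra$ is at most $\|c\|_0$ times its value. For $k\in K_t$, the drift of $\1_{\cdot<T_k}\phi^-(X^k)$ is at least $-\|\gamma\|_0$ times its value. Finally, $\phi^\pm$ solve linear equations with drifts bounded by $R$. By (P2), $\phi^\pm_t$ are comparable to $\int\varphi\,dx$.
\end{proof}

From now on $P_{s,t}$ is the propagator of $\Ac_t=\Delta-Du_t\cdot D+c$. Thus $m_t=P^*_{0,t}m_0$, and
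\begin{equation}\label{eq:mass}
 \frac{d}{dt}\log|P^*_{s,t}\nu|=\big\la\overline{P^*_{s,t}\nu},c\big\ra\in[\cm,\|c\|_0].
\end{equation}

\begin{Lemma}\label{lem:perron}
For $s\le t$, the function $h=P_{s,t}1$ satisfies $\|h\|_r\le C\min h$. After decreasing $\kappa$ if necessary, all nonzero finite positive measures $\nu,\nu'$ satisfy
\[
 \big\|\overline{P^*_{s,t}\nu'}-\overline{P^*_{s,t}\nu}\big\|_{-r}\le Ce^{-\kappa(t-s)}\,\|\nu'-\nu\|_{-r}/|\nu| .
\]
\end{Lemma}

\begin{proof}
If $t-s\le1$, the first claim follows from (P1) and $h\ge1$. Otherwise, by (P2), both sides are comparable to $\int P_{s+1,t}1\,dx$.

Let $\|\varphi\|_r\le1$. We claim that for some constant $a$, the function $g=P_{s,t}(\varphi-a)$ satisfies $\|g\|_r\le Ce^{-\kappa(t-s)}\min h$. For $t-s\le1$ take $a=0$. In general, for $\sigma\le t-1$, the ratio $P_{\sigma,t}\varphi/P_{\sigma,t}1$ is obtained from the same ratio at $\sigma+1$ by a Markov kernel. By (P2), this kernel dominates a fixed multiple of the probability density proportional to $P_{\sigma+1,t}1$. Oscillations therefore contract geometrically, and $|P_{s+1,t}(\varphi-a)|\le Ce^{-\kappa(t-s)}P_{s+1,t}1$ for some $a$. One more application of (P2) proves the claim.

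The difference to be estimated, tested against $\varphi$, equals $\la\bar\nu',g\ra/\la\bar\nu',h\ra-\la\bar\nu,g\ra/\la\bar\nu,h\ra$. We conclude since $\|\bar\nu'-\bar\nu\|_{-r}\le2\|\nu'-\nu\|_{-r}/|\nu|$.
\end{proof}

Fix an integer $i\ge0$ and an $\Fc_i$-measurable level $y_i\in[1,\infty]$. For $t\in[i,i+1]$, the litters above this level and their compensator are
\[
 \Gamma_t=\sum_{k:\,i<T_k\le t,\ L_k>y_i}(L_k-1)\,\delta_{X^k_{T_k}},\qquad\hat\Gamma_t=\int_i^t\tau_{y_i}Z_s\,ds .
\]

\begin{Lemma}\label{lem:step}
In every Nash equilibrium, for $t\in[i,i+1]$,
\begin{equation}\label{eq:step}
 Z_t=P^*_{i,t}Z_i+\int_i^tP^*_{s,t}\big(d\Gamma_s-d\hat\Gamma_s\big)+\xi_t,
\end{equation}
where $\E_i\sup_t\|\xi_t\|_{-r}\le CN_i^{1/2}\big(1+\|\sum_{\ell\le y_i}\ell^2p_\ell\|_0\big)^{1/2}$.
\end{Lemma}

\begin{proof}
Let $Q_t=Z_t-Z_i-\int_i^t\Ac_s^*Z_s\,ds-\Gamma_t+\hat\Gamma_t$. By~\eqref{eq:ito}, $\la Q_t,\varphi\ra$ is the sum of $\int_i^t\sum_{k\in K_s}\at^k_s\cdot D\varphi(X^k_s)\,ds$ and a martingale whose predictable bracket is at most
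\[
 C\|\varphi\|_1^2\Big(1+\Big\|\sum_{\ell\le y_i}\ell^2p_\ell\Big\|_0\Big)\int_i^tN_s\,ds .
\]
The Cauchy--Schwarz inequality and Theorem~\ref{thm:KS}(i) give $\E_i\int_i^{i+1}\sum_{k\in K_s}|\at^k_s|\,ds\le CN_i^{1/2}$. For the martingale part we apply Doob's inequality to each Fourier mode and sum in $H^{-d-2}$. This proves the stated bound for $\sup_t\|Q_t\|_{-d-2}$. Duhamel's formula, applied pathwise, gives~\eqref{eq:step} with $\xi_t=Q_t+\int_i^tP^*_{s,t}\Ac_s^*Q_s\,ds$. We conclude by (P1).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:KS}}

\emph{Step 1: a pathwise comparison.} On $\{i<\zeta\}$, use the objects of the interval $[i,i+1]$ to define
\[
 a_i=\sup_t\|\xi_t\|_{-r}/N_i,\qquad b_i=|\Gamma_{i+1}|/N_i,\qquad\hat b_i=|\hat\Gamma_{i+1}|/N_i,\qquad\eps_i=a_i+b_i+\hat b_i .
\]
These variables are zero on $\{i\ge\zeta\}$, and $\eps_{-1}=\|\mu_0-m_0\|_{-r}$. For $t<\zeta$, consider the chain
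\[
 nm_t,\quad P^*_{0,t}Z_0,\quad P^*_{1,t}Z_1,\quad\dots,\quad P^*_{\lfloor t\rfloor,t}Z_{\lfloor t\rfloor},\quad Z_t .
\]
Let $\omega_i(t)$, $-1\le i\le\lfloor t\rfloor$, be the successive ratios of the masses, so that $N_t/(n|m_t|)=\prod_i\omega_i(t)$. For $i\ge0$ and $s=(i+1)\wedge t$, the two measures compared in $\omega_i(t)$ are the images under $P^*_{s,t}$ of $P^*_{i,s}Z_i$ and $Z_s$. Lemma~\ref{lem:perron}, \eqref{eq:mass} and~\eqref{eq:step} give
\begin{equation}\label{eq:chain}
 \|\mu_t-\bar m_t\|_{-r}\le C\sum_{-1\le i\le t}e^{-\kappa(t-i)}\eps_i,\qquad|\omega_i(t)-1|\le C\eps_i .
\end{equation}
Keeping the sign of $\hat\Gamma$ when we test~\eqref{eq:step} against $P_{i+1,t}1$, we also get
\begin{equation}\label{eq:loss}
 \omega_i(t)\le1+Ca_i+Cb_i-\hat b_i/C\qquad\text{for }0\le i\le t-1 .
\end{equation}
On survival, each $\omega_i(t)$ has a limit in $(0,\infty)$ as $t\to\infty$. Indeed, its logarithmic derivative decays exponentially by~\eqref{eq:mass} and Lemma~\ref{lem:perron}.

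\medskip\noindent\emph{Step 2: proof of (iv).} Take $y_i=\infty$. Then $\eps_i=a_i$, and $\E a_i\le Cn^{-1/2}e^{-2\kappa i}$ by Lemmas~\ref{lem:growth} and~\ref{lem:step}. Hence $\E\sum_ie^{\kappa i}\eps_i\le C\eta$. The claim follows from~\eqref{eq:chain} and $\P(\zeta<\infty)\le C/n$.

\medskip\noindent\emph{Step 3: proof of (ii).} Survival has positive probability by Lemma~\ref{lem:growth}(i), and we now argue almost surely on this event. Fix a small $\delta>0$; the constants $C$ will not depend on it. Put $n_i=N_{i-1}$ and $y_i=(n_i\wedge N_i)^{1-\delta}$ for $i\ge1$, and $y_0=1$. Since $\sum_{\ell\le y}\ell^2p_\ell\le Cy$, we have $\E_ia_i\le CN_i^{-\delta/2}$. Lemma~\ref{lem:growth}(i) then gives $\sum_ia_i<\infty$ and $N_i\to\infty$.

By~\eqref{eq:step}, $N_t\le CN_i(1+a_i+b_i)$ on $[i,i+1]$. As $\|\tau_{y_i}\|_0\to0$, it follows that
\begin{equation}\label{eq:small}
 \hat b_i=o(1+b_i).
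\end{equation}
Taking masses in~\eqref{eq:step}, we find for large $i$
\begin{equation}\label{eq:geom}
 N_{i+1}/N_i\ge e^{\cm}-a_i+b_i-C\hat b_i\ge e^{\cm/2}.
\end{equation}
In particular $y_i=n_i^{1-\delta}$ for large $i$.

We use the conditional Borel--Cantelli lemma~\cite{Freedman}, applied to even and odd indices, in the following form. If the variables $\chi_i\ge0$ are uniformly bounded and $\Fc_{i+1}$-measurable, then almost surely the partial sums of $\chi_i$ and of $\E_{i-1}\chi_i$ are either both bounded or asymptotically equivalent.

Let $H_i$ be the sum of $L_k-1$ over the deaths in $(i,i+1]$ with $n_i^{1-\delta}<L_k\le n_i$, and let $\hat H_i$ be its compensator. Let $E_i$ be the event that some litter in $(i,i+1]$ exceeds $n_i$. With $\bar p_\ell=\int\gamma p_\ell\,dx$, Lemma~\ref{lem:growth}(ii) gives
\[
 \P_{i-1}(E_i)+n_i^{-2}\,\E_{i-1}(H_i-\hat H_i)^2\le C\sum_\ell\bar p_\ell\min(n_i,\ell^2/n_i).
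\]
By~\eqref{eq:geom}, $\sum_i\min(n_i,\ell^2/n_i)$ is at most a random multiple of $\ell$. So the right side is summable in $i$. Hence only finitely many $E_i$ occur, and $H_i-\hat H_i=o(n_i)$. For large $i$ we thus have $b_i=H_i/N_i\le\hat b_i+o(1)$. Together with~\eqref{eq:small}, this gives $\eps_i\to0$. Now (ii) follows from~\eqref{eq:step}, \eqref{eq:chain}, \eqref{eq:geom} and the uniform continuity of $f$. We also obtain $N_{i+1}\le CN_i$ for large $i$.

\medskip\noindent\emph{Step 4: proof of (iii).} On extinction $W=0$, so we stay on survival. Set $\bar\tau(y)=\int\tau_y\,dx$ and
\[
 \Sigma_j=\sum_{1\le i\le j}\bar\tau(n_i),\qquad\Sigma'_j=\sum_{1\le i\le j}\bar\tau(n_i^{1-\delta})\ge\Sigma_j .
\]
Below, $O(1)$ is a random bound which is uniform in $j$. Lemma~\ref{lem:growth}(ii) and the Borel--Cantelli lemma give
\begin{equation}\label{eq:sums}
 \sum_{i\le j}b_i\le C(\Sigma'_j-\Sigma_j)+O(1),\qquad C^{-1}\Sigma'_j-O(1)\le\sum_{i\le j}\hat b_i\le C\Sigma'_j+O(1).
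\end{equation}
For the upper bounds we apply the latter lemma to $1\wedge(H_i/n_i)$ and to $1\wedge n_i^{-1}\int_i^{i+1}\la Z_s,\tau_{n_i^{1-\delta}}\ra\,ds$. By Step~3, the truncation at $1$ is eventually inactive and $N_i/n_i$ eventually lies in $[1,C]$. For the lower bound we keep in the last integral only the agents of $K_{i-1}\cap K_s$, which gives bounded variables without truncation.

The increments of $\log n_i$ eventually lie in $[\cm/2,C]$. This has two consequences. First, $\#\{i:n_i<\ell\}$ is of order $\log\ell$ for large $\ell$, so $\Sigma_\infty<\infty$ if and only if~\eqref{eq:LlogL} holds. Second, $n_i^{1-\delta}\ge n_{\lfloor(1-C\delta)i\rfloor}$ for large $i$. Since $\bar\tau(n_i)$ is eventually nonincreasing, comparison with an integral gives
\[
 \Sigma'_j\le(1-C\delta)^{-1}\Sigma_j+O(1).
\]

If~\eqref{eq:LlogL} holds, then $\sum_i\eps_i<\infty$ by~\eqref{eq:sums}. By~\eqref{eq:chain} and the convergence of each factor, $\prod_i\omega_i(t)$ has a limit in $(0,\infty)$. If~\eqref{eq:LlogL} fails, then~\eqref{eq:loss} and~\eqref{eq:sums} give
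\[
 \log\frac{N_t}{n|m_t|}\le(C\delta-C^{-1})\,\Sigma_{\lfloor t\rfloor-1}+O(1),
\]
which tends to $-\infty$ when $\delta$ is small enough.\qed

\section{Convergence to Steady States}\label{sec:steady}

In this section we determine the behaviour of $(u,m)$ for pair interactions. The results are stated in Section~\ref{sub:steady} and proved in Section~\ref{sub:proofs}.

\subsection{Main Results}\label{sub:steady}

\begin{Assumption}\label{ass:pair}
The function $\sum_\ell\ell^2p_\ell$ is bounded, and $f(\cdot,\mu)=V+G\mu$ with $G\mu=\int G(\cdot,y)\,\mu(dy)$. The functions $V$ and $G$ are smooth, and $G(x,y)=G(y,x)$.
\end{Assumption}

For $\rho\in\Pc$, let $U[\rho]$ be the smooth solution of $\Delta U-\frac12|DU|^2-\gamma U+f(\cdot,\rho)=0$. It is given by the proof of Proposition~\ref{prop:hjb} with a constant environment. A \emph{steady state} is a smooth positive $\rho\in\Pc$ such that
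\[
 \Rc(\rho):=\Delta\rho+\dv(\rho\,DU[\rho])+(c-\la\rho,c\ra)\rho=0 .
\]
Equivalently, $(U[\rho],e^{\la\rho,c\ra t}\rho)$ solves~\eqref{eq:mfg} with $e=0$ and $M=0$. The linearization of $\Rc$ is
\begin{equation}\label{eq:lin}
\begin{gathered}
 \Rc'_\rho\sigma=\Delta\sigma+\dv(\sigma DU[\rho]+\rho Dw)+(c-\la\rho,c\ra)\sigma-\la\sigma,c\ra\rho,\\
 \text{where}\quad\Delta w-DU[\rho]\cdot Dw-\gamma w+G\sigma=0 .
\end{gathered}
\end{equation}
A steady state is \emph{nondegenerate} if $\Rc'_\rho$ is injective on the functions in $H^1$ with mean zero. This is the analogue of the stable solutions of~\cite{BC}.

We call the model \emph{neutral} if $\gamma\equiv\gamma_0$ and $c\equiv c_0$ are constant. Then $\rho$ is a steady state exactly when $\rho\propto e^{-U[\rho]}$. Substituting this in the equation for $U$ shows that the steady states are the critical points of
\[
 \Ec(\rho)=\int\Big(\frac{|D\rho|^2}{2\rho}+\gamma_0\,\rho\log\rho+V\rho+\frac12\rho\,G\rho\Big)dx .
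\]

\begin{Theorem}\label{thm:neutral}
Under Assumptions~\ref{ass:main} and~\ref{ass:pair}, suppose that the model is neutral. In every Nash equilibrium, almost surely on survival, all limit points of $\mu_t$ as $t\to\infty$ are steady states.
\end{Theorem}

\begin{Theorem}\label{thm:weak}
Fix $V$, $G$, constants $\gamma_0,c_0>0$ and smooth functions $\gamma_1,c_1$. Suppose that all steady states of the neutral model are nondegenerate. There are $\eps_0,C>0$ with the following property. If $0\le\eps\le\eps_0$, $\gamma=\gamma_0+\eps\gamma_1$, $c=c_0+\eps c_1$ and Assumptions~\ref{ass:main} and~\ref{ass:pair} hold, then every Nash equilibrium satisfies:
\begin{itemize}
\item[\rm(i)] Almost surely on survival, there are a steady state $\rho_\infty$ and $W_\infty\in(0,\infty)$ such that
\[
 e^{-\lambda t}Z_t\longrightarrow W_\infty\,\rho_\infty\quad\text{weakly},\qquad\lambda=\la\rho_\infty,c\ra .
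\]
\item[\rm(ii)] Almost surely on survival, $\int_0^\infty\max_{k\in K_t}\big|\alpha^k_t+DU[\rho_\infty](X^k_t)\big|^2dt<\infty$.
\item[\rm(iii)] Each minimizer of $\Ec$ among the neutral steady states lies within $C\eps$, in $L^2$, of a steady state which equals $\rho_\infty$ with positive probability.
\end{itemize}
\end{Theorem}

\begin{Remark}\rm
(i) The hypothesis holds under the Lasry--Lions condition, that is if $\la\sigma,G\sigma\ra\ge0$ for all $\sigma$ with mean zero. Indeed, at a neutral steady state $\Rc'_\rho\sigma=\dv(\rho D(\sigma/\rho+w))$. If this vanishes, then $\sigma=-\rho(w-\la\rho,w\ra)$. Testing the equation for $w$ against $\sigma$ gives
\begin{equation}\label{eq:LL}
 \la\rho,|Dw|^2\ra+\gamma_0\mathrm{Var}_\rho(w)+\la\sigma,G\sigma\ra=0,
\end{equation}
so $\sigma=0$. In this case $\Ec$ is strictly convex, and the proof below shows that $\rho_\infty$ is deterministic.

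(ii) If two minimizers in Theorem~\ref{thm:weak}(iii) give different means to $c_1$, then for small $\eps>0$ the exponent $\lambda$ is random in every Nash equilibrium. For an example take $d=1$, $V=0$, $G=-a\cos x\cos y$ and $c_1=\cos$. Let $\rho^s$ be the neutral steady state for the fixed cost $-s\cos$, and let $g(s)=\la\rho^s,\cos\ra$. This function is smooth, odd and bounded, and the computation leading to~\eqref{eq:LL} gives $g'>0$. The steady states correspond to the roots of $s=ag(s)$, and are degenerate exactly when $ag'(s)=1$. Sard's theorem for $g(s)/s$ excludes this for almost every $a$. Finally $\frac d{ds}\Ec(\rho^s)=g'(s)(s-ag(s))$. So if $ag'(0)>1$, the minimizers come in pairs $\pm s\ne0$.

(iii) Theorem~\ref{thm:weak} does not exclude convergence to a saddle point. We do not know whether this can happen.
\end{Remark}

The last result shows that Theorem~\ref{thm:neutral} does not extend to arbitrary position-dependent rates.

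\begin{Theorem}\label{thm:example}
There is a model with $d=2$, constant $\gamma$ and $p_1+p_2=1$, satisfying Assumptions~\ref{ass:main} and~\ref{ass:pair}, with the following property. In every Nash equilibrium, with positive probability, $\mu_t$ does not converge and none of its limit points is a steady state.
\end{Theorem}

\subsection{Technical Proofs}\label{sub:proofs}

We shall restart the game near a chosen composition by means of the following lemma.

\begin{Lemma}\label{lem:restart}
Consider a Nash equilibrium, $\nu\in\Pc$ and $\eta_0>0$. There are a time $t$ and an event in $\Fc_t$ of positive probability on which $K_t$ is constant and $N_t^{-1/2}+\|\mu_t-\nu\|_{-r}<\eta_0$. Conditioned on this event, shifted by $t$ and relabelled, the play is again a Nash equilibrium.
\end{Lemma}

\begin{proof}
Choose $t$ and a finite set $K$ with $\P(K_{t-1}=K)>0$. By Theorem~\ref{thm:KS}(ii), we may take $\#K$ so large that the open set $O\subset\T^K$ of configurations satisfying the inequality is nonempty. Remove the drifts of the agents of $K$ on $[t-1,t]$ by an equivalent change of measure. Let $\phi$ solve the backward heat equation on $\T^K$, with a smooth nonzero terminal value $\phi_t\ge0$ supported in $O$. On $\{K_{t-1}=K\}$, the process $e^{s\|\gamma\|_0\#K}\phi_s((X^k_s)_{k\in K})\1_{K_s=K}$ is a submartingale on $[t-1,t]$ with positive initial value. This proves the first claim. For the second, a deviation used only on this event and after $t$ is a deviation in the original game.
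\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:neutral}}

We work with $\gamma=\gamma_0+\eps\gamma_1$ and $c=c_0+\eps c_1$ for small $\eps\ge0$, since the same computations serve for Theorem~\ref{thm:weak}. Constants $C$ now depend only on $V,G,\gamma_0,\gamma_1,c_0,c_1$ and on the norms involved. Constants $C'$ may depend on all the data.

Take for $m_0$ the uniform density or a neutral steady state, and put $\rho_t=\bar m_t$. These initial densities are uniformly smooth and bounded below. By (P1), (P2) and the maximum principle, $\rho_t$ stays in a set
\begin{equation}\label{eq:K}
 \Kc=\{\rho\in\Pc:\ \rho\ge1/C,\ \|\rho\|_j\le C_j\text{ for all }j\},
\end{equation}
which is independent of $\eps$, compact in $C^\infty$, and contains the neutral steady states. The path $\rho$ is Lipschitz in every $C^j$. By Lemma~\ref{lem:linear}, $\|U[\rho]-U[\rho']\|_j\le C\|\rho-\rho'\|_{-r}$.

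For $\rho\in\Kc$, let $\psi[\rho]$ be the solution with mean zero of
\begin{equation}\label{eq:psi}
 \dv(\rho D\psi)=(c-\la\rho,c\ra)\rho .
\end{equation}
Elliptic estimates give $\|\psi[\rho]\|_1\le C\eps$ and $\|\psi[\rho]-\psi[\rho']\|_{H^1}\le C\eps\|\rho-\rho'\|_{L^2}$. Setting $\Psi_t=u_t+\log\rho_t+\psi[\rho_t]$ and $\Dc_t=\la\rho_t,|D\Psi_t|^2\ra$, we have
\[
 \dot\rho_t=\Delta\rho_t+\dv(\rho_tDu_t)+(c-\la\rho_t,c\ra)\rho_t=\dv(\rho_tD\Psi_t).
\]
With $q_t=u_t-U[\rho_t]$, it follows that
\begin{equation}\label{eq:res}
 \|\dot\rho_t\|_{H^{-1}}\le C\Dc_t^{1/2},\qquad\|\Rc(\rho_t)\|_{H^{-1}}\le C\big(\Dc_t^{1/2}+\|q_t\|_1\big).
\end{equation}
Theorem~\ref{thm:KS}(iv) and Lemma~\ref{lem:growth}(i) give
\begin{equation}\label{eq:err}
 \E\int_0^\zeta\|\mu_t-\rho_t\|_{-r}\,dt+\E[(1+\zeta)\1_{\zeta<\infty}]\le C'\eta .
\end{equation}

\begin{Lemma}\label{lem:q}
For every $j$ and $T\in(0,\infty]$,
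\[
 \E\int_0^{T\wedge\zeta}\|q_t\|_j^2\,dt\le C\,\E\int_0^{T\wedge\zeta}\Dc_t\,dt+C'\eta+C\,\1_{T<\infty}.
\]
\end{Lemma}

\begin{proof}
Apply Lemma~\ref{lem:linear} to $s\mapsto u_s-U[\rho_t]$ on $[t,\infty)$, with $b=-\frac12(Du_s+DU[\rho_t])$ and source $G(\mu_s-\rho_t)$. For $s<\zeta$, write $\mu_s-\rho_t=\mu_s-\rho_s+\int_t^s\dot\rho$. On $\{t<\zeta\}$ we obtain
\[
 \|q_t\|_j\le C\,\E_t\Big[\int_t^\zeta e^{-\gm(s-t)}\big(\Dc_s^{1/2}+\|\mu_s-\rho_s\|_{-r}\big)ds+\1_{\zeta<\infty}\Big].
\]
We square, apply Jensen's inequality, integrate over $t<T\wedge\zeta$ and use~\eqref{eq:err}. Since $\Dc$ is bounded, the times $s>T$ contribute at most $C$.
\end{proof}

Consider the bounded process $\Lc_t=\Lc(\rho_t,u_t)$, where
\[
 \Lc(\rho,u)=\big\la\rho,\ \gamma_0\log\rho+V+\tfrac12G\rho+\Delta u-\tfrac12|Du|^2+(c-\la\rho,c\ra)u\big\ra .
\]
Completing the square gives
\begin{equation}\label{eq:LE}
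 \big|\Lc_t-\Ec(\rho_t)+\tfrac12\Dc_t\big|\le C\eps .
\end{equation}
The functional is concave in $u$, so all It\^o corrections are nonpositive. Its derivative in $u$ is $\dot\rho$. Up to an additive constant, its derivative in $\rho$ is
\[
 \gamma_0\log\rho+V+G\rho+\Delta u-\tfrac12|Du|^2+(c-\la\rho,c\ra)(u-\la\rho,u\ra).
\]
We insert the drift of $u$ from~\eqref{eq:hjb} and use $\la\dot\rho_t,\Psi_t\ra=-\Dc_t$. This yields
\begin{equation}\label{eq:lyap}
 \E[\Lc_{T\wedge\zeta}-\Lc_0]\le\E\int_0^{T\wedge\zeta}\Big(-\gamma_0\Dc_t+\big\la\dot\rho_t,\Theta(\rho_t,u_t)-G(\mu_t-\rho_t)\big\ra\Big)dt,
\end{equation}
where
\[
 \Theta(\rho,u)=(\gamma-\gamma_0)u+(c-\la\rho,c\ra)(u-\la\rho,u\ra)-\gamma_0\psi[\rho].
\]

If $\eps=0$ then $\Theta=0$. So~\eqref{eq:res}, \eqref{eq:err} and Young's inequality give $\E\int_0^\zeta\Dc_t\,dt<\infty$. By Lemma~\ref{lem:q} and~\eqref{eq:res},
\begin{equation}\label{eq:finite}
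 \E\int_0^\zeta\big(\Dc_t+\|q_t\|_j^2+\|\Rc(\rho_t)\|^2_{H^{-1}}\big)dt<\infty\qquad\text{for every }j .
\end{equation}
The map $t\mapsto\Rc(\rho_t)$ is Lipschitz, so it tends to zero on survival. By Theorem~\ref{thm:KS}(ii), $\mu_t$ and $\rho_t$ have the same limit points. These are therefore zeros of $\Rc$ in $\Kc$.\qed

\subsubsection{Proof of Theorem~\ref{thm:weak}}

\emph{Step 1: the perturbed steady states.} By Lemma~\ref{lem:linear}, $U[\rho]$ is Lipschitz in $\eps$. The same lemma shows that $U[\rho+\sigma]-U[\rho]$ differs from the function $w$ in~\eqref{eq:lin} by at most $C\|\sigma\|_{L^2}^2$ in $C^1$. Hence, on $\Kc$, the map $\Rc$ is within $C\eps$ of its neutral version in $H^{-1}$, and
\[
 \|\Rc(\rho')-\Rc(\rho)-\Rc'_\rho(\rho'-\rho)\|_{H^{-1}}\le C\|\rho'-\rho\|^2_{L^2}.
\]
The operator $\Rc'_\rho-\Delta$ is bounded from $L^2$ to $H^{-1}$ and depends continuously on $(\eps,\rho)$. At a neutral steady state, nondegeneracy and Rellich's theorem give
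\begin{equation}\label{eq:inv}
 \|\sigma\|_{H^1}\le C\|\Rc'_\rho\sigma\|_{H^{-1}}\qquad\text{for $\sigma$ with mean zero}.
\end{equation}
This bound persists for small $\eps$ and for $\rho\in\Kc$ nearby. Thus $\|\rho'-\rho\|_{L^2}\le C\|\Rc(\rho')-\Rc(\rho)\|_{H^{-1}}$ near each neutral steady state.

The neutral steady states are therefore isolated. They form a finite set $\{\nu^1,\dots,\nu^p\}$, which is nonempty by Proposition~\ref{prop:exist} and Theorem~\ref{thm:neutral}. Choose $\delta>0$ so that the closed $L^2$-balls $B(\nu^i,\delta)$ in $\Kc$ are disjoint and the last two estimates hold in each of them. Let $\rho^i$ minimize $\|\Rc\|_{H^{-1}}$ over $B(\nu^i,\delta)$. For small $\eps$ we obtain
\begin{equation}\label{eq:dist}
 \|\rho-\rho^i\|_{L^2}\le C\|\Rc(\rho)\|_{H^{-1}}\ \text{ on }B(\nu^i,\delta),\qquad\|\Rc\|_{H^{-1}}\ge1/C\ \text{ on }\Kc\setminus\bigcup_iB(\nu^i,\delta/2).
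\end{equation}
In particular $\|\nu^i-\rho^i\|_{L^2}\le C\eps$, and every steady state in $\Kc$ is one of the $\rho^i$.

\medskip\noindent\emph{Step 2: correction of the Lyapunov functional.} The term $\Theta$ need not vanish at the steady states, so it cannot be absorbed in~\eqref{eq:lyap} as it stands. We cancel it there by a gradient. Let $\chi$ be smooth, equal to $1$ on $[0,\delta^2/4]$ and to $0$ on $[\delta^2,\infty)$, and set
\[
 \Phi(\rho)=\sum_i\chi\big(\|\rho-\nu^i\|^2_{L^2}\big)\,\big\la\rho,\Theta(\rho^i,U[\rho^i])\big\ra .
\]
On $\Kc$ we have $|\Phi|\le C\eps$. The $L^2$-gradient $\nabla\Phi$ has $H^1$ norm at most $C\eps$, and equals $\Theta(\rho^i,U[\rho^i])$ on $B(\nu^i,\delta/2)$. For $\rho\in\Kc$ and $u$ bounded in $C^1$, the map $\Theta$ is bounded by $C\eps$ in $H^1$ and is $C\eps$-Lipschitz from $L^2\times C^1$ to $H^1$. In both cases of~\eqref{eq:dist} we deduce
\[
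 \|\Theta(\rho_t,u_t)-\nabla\Phi(\rho_t)\|_{H^1}\le C\eps\big(\|\Rc(\rho_t)\|_{H^{-1}}+\|q_t\|_1\big).
\]
We subtract $\frac d{dt}\Phi(\rho_t)$ in~\eqref{eq:lyap}, and use~\eqref{eq:res} and~\eqref{eq:err}, to get
\begin{equation}\label{eq:lyap2}
 \frac{\gamma_0}2\,\E\int_0^{T\wedge\zeta}\Dc_t\,dt\le\E[\Lc_0-\Lc_{T\wedge\zeta}]+C\eps+C'\eta+C\eps\,\E\int_0^{T\wedge\zeta}\big(\Dc_t+\|q_t\|_1^2\big)dt .
\end{equation}
For small $\eps$, Lemma~\ref{lem:q} allows us to absorb the last term, and~\eqref{eq:finite} holds again. So $\Rc(\rho_t)\to0$ on survival. By~\eqref{eq:dist} and continuity of the path, $\rho_t$ converges to a steady state $\rho_\infty\in\{\rho^1,\dots,\rho^p\}$. With $\sigma_t=\rho_t-\rho_\infty$ and $w_t=u_t-U[\rho_\infty]$, we also have on survival
\begin{equation}\label{eq:square}
 \int_0^\infty\big(\|\sigma_t\|_{L^2}^2+\|w_t\|_j^2\big)dt<\infty\qquad\text{for every }j .
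\end{equation}

\medskip\noindent\emph{Step 3: convergence of $M$ and proof of (ii).} Subtracting the equation for $U[\rho_t]$ from~\eqref{eq:hjb}, we see that the drift of $q$ is bounded in $\Hb$ by $C(\|q_t\|_r+\|\mu_t-\rho_t\|_{-r}+\Dc_t^{1/2})$. Its martingale part is $M$. It\^o's formula for the bounded process $\|q_t\|_\Hb^2$, with~\eqref{eq:err} and~\eqref{eq:finite}, gives $\E[M]_\zeta<\infty$. Proposition~\ref{prop:key} with $\theta=0$ then yields
\[
 \E\int_0^\infty\sum_{k\in K_t}|\at^k_t|^2\,dt<\infty .
\]
Together with~\eqref{eq:square}, this proves (ii). Moreover $M_t$ converges in $\Hb$ on survival. Since $w-M$ is Lipschitz in time, \eqref{eq:square} implies $w_t\to0$ in $\Hb$.

\medskip\noindent\emph{Step 4: proof of (i).} By~\eqref{eq:mass}, $|m_t|=\exp(\lambda t+\int_0^t\la\sigma_s,c\ra\,ds)$. In view of Theorem~\ref{thm:KS}, it suffices to show that $\int_0^t\sigma_s\,ds$ converges. Put $\tilde\sigma=\int_s^t\sigma$ and $\tilde w=\int_s^tw$, and let $s,t\to\infty$. Integrating~\eqref{eq:hjb} gives
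\[
 \Delta\tilde w-DU[\rho_\infty]\cdot D\tilde w-\gamma\tilde w+G\tilde\sigma=w_s-w_t+M_t-M_s+\int_s^t\big(\tfrac12|Dw|^2-G(\mu-\rho)\big).
\]
The right side tends to zero in $C^1$ by Step~3, \eqref{eq:err} and~\eqref{eq:square}. By Lemma~\ref{lem:linear}, $\tilde w$ differs by $o(1)$ in $C^1$ from the function associated with $\tilde\sigma$ in~\eqref{eq:lin}. Integrating the equation for $\rho$ now gives, in $H^{-1}$,
\[
 \Rc'_{\rho_\infty}\tilde\sigma=\sigma_t-\sigma_s-\int_s^t\big(\dv(\sigma Dw)-\la\sigma,c\ra\sigma\big)+o(1)\longrightarrow0 .
\]
By~\eqref{eq:inv} we have $\tilde\sigma\to0$, which is the Cauchy criterion.

\medskip\noindent\emph{Step 5: proof of (iii).} Let $\nu^i$ minimize $\Ec$ among $\nu^1,\dots,\nu^p$. By Lemma~\ref{lem:restart} we may take $m_0=\nu^i$ with $\eta$ as small as we wish. On survival, $\Ec(\rho_\infty)\ge\Ec(\nu^i)-C\eps$. In~\eqref{eq:lyap2}, let $T\to\infty$ along a sequence for which $\E[\Dc_T\1_{T<\zeta}]\to0$. Using~\eqref{eq:LE}, \eqref{eq:err} and Lemma~\ref{lem:q} with $T=\infty$, we obtain
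\[
 \E\int_0^\zeta\big(\Dc_t+\|\Rc(\rho_t)\|_{H^{-1}}^2\big)dt\le C\eps+C'\eta .
\]
To leave $B(\nu^i,\delta)$ before $\zeta$, the Lipschitz path $\rho$ must cross an annulus on which $\|\Rc\|_{H^{-1}}\ge1/C$. This contributes at least $1/C$ to the integral. So for small $\eps$ and $\eta$, with probability at least $1/2$, the population survives and $\rho$ never leaves the ball. On this event $\rho_\infty=\rho^i$.\qed

\subsubsection{Proof of Theorem~\ref{thm:example}}

We make selection drive the population along a torus of minimizers. The idea of a slow motion along such a manifold is borrowed from the study of active rotators~\cite{GPPP}.

\medskip\noindent\emph{Step 1: the minimizers.} Let $G_0(x,y)=-\sum_{j=1}^2a_j\cos(x_j-y_j)$, with $a_1=3$ and $a_2$ large. Writing $r_je^{\mathrm i\theta_j}=\la\rho,e^{\mathrm ix_j}\ra$ with $r_j\ge0$, set
\[
 \Gc(\rho)=\la\rho,\log\rho+\tfrac12G_0\rho\ra=\la\rho,\log\rho\ra-\tfrac12\sum_ja_jr_j^2 .
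\]
Its critical points have the form $\rho=g_1(x_1-\theta_1)\,g_2(x_2-\theta_2)$, where $g_j\propto e^{a_jr_j\cos}$ and $r_j=\int g_j\cos$. This analytic equation for $r_j\in[0,1]$ has finitely many roots, so $\Gc$ has finitely many critical values. By the Gibbs variational principle, the minimizers are the critical points for which each $r_j$ minimizes $s\mapsto\frac12a_js^2-\log\int e^{a_js\cos}$. Since $a_j>2$, they satisfy $r_j>0$. Moreover $r_2\to1$ as $a_2\to\infty$.

Let $c_1=\cos(x_1-x_2)$ and $V_1=\sin(x_1-x_2)$. Let $\psi_1[\rho]$ solve~\eqref{eq:psi} with $c_1$ in place of $c$, and define
\[
 \Vc(\rho)=\big\la\rho,D\psi_1[\rho]+DV_1\big\ra\in\R^2 .
\]
We compute $\Vc$ at a minimizer. Put $k_j=(\int g_j^{-1})^{-1}\in(0,1)$, and let $\chi_j$ be the odd periodic function with $\chi_j'=1-k_j/g_j$. Since $\rho/g_j(x_j-\theta_j)$ does not depend on $x_j$, integration by parts gives $\la\rho,\partial_j\psi_1\ra=-\la\rho,\chi_j(x_j-\theta_j)\,c_1\ra$. Also $g_j\sin=-g_j'/(a_jr_j)$, so $\int g_j\chi_j\sin=r_js_j$ with $s_j=(1-k_j)/(a_jr_j^2)$. With $\theta=\theta_1-\theta_2$, we find
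\[
 \Vc(\rho)=r_1r_2\,\big(\cos\theta+s_1\sin\theta,\ -\cos\theta-s_2\sin\theta\big).
\]
Fix $a_2$ so large that $s_2<s_1$ at all minimizers. Then $\Vc$ vanishes at none of them.

\medskip\noindent\emph{Step 2: the game.} For $0<\eps\le1/2$ and a constant $\gamma\ge2$, take
\[
 c=1+\eps c_1,\qquad p_2=1-p_1=c/\gamma,\qquad f=\gamma f_0,\qquad f_0(\cdot,\mu)=\eps V_1+G_0\mu,
\]
and any $R\ge R_0$. There is no extinction. In the rest of the proof, $C$ is independent of $\eps$ and $\gamma$. We have $\|u_t\|_1\le C$ and
\[
 u_t=\E_t\int_t^\infty e^{-\gamma(s-t)}e^{(s-t)\Delta}\big(\gamma f_0(\cdot,\mu_s)-\tfrac12|Du_s|^2\big)ds .
\]
By~\eqref{eq:tame} below, $\sup\|u\|_{j+1}\le C_j+C_j\gamma^{-1/2}\sup\|u\|_{j+1}$. We use this for large $\gamma$, and Proposition~\ref{prop:hjb} for bounded $\gamma$. It follows that $u$ is bounded in each $C^j$ uniformly in $\eps$ and $\gamma$.

Take for $m_0$ a minimizer of $\Gc$. Then $\rho_t=\bar m_t$ is uniformly Lipschitz and stays in a fixed set $\Kc$ of the form~\eqref{eq:K}. The formula for $u$ and its analogue for $U$ give
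\[
 \|u_t-f_0(\cdot,\rho_t)\|_1\le\frac C\gamma+C\,\E_t\Big[\sup_{s\ge0}\|\mu_s-\rho_s\|_{-r}\Big],\qquad\|U[\rho]-f_0(\cdot,\rho)\|_1\le\frac C\gamma .
\]
Whatever $\eps$ and $\gamma$ are, Lemma~\ref{lem:restart} allows us to take $\eta$ arbitrarily small. By Theorem~\ref{thm:KS}(iv) and Doob's inequality, the event
\[
 E=\Big\{\sup_{t\ge0}\|u_t-f_0(\cdot,\rho_t)\|_1\le C/\gamma\Big\}
\]
then has positive probability.

\medskip\noindent\emph{Step 3: a trap without steady states.} By compactness, there is a noncritical level $h>\min\Gc$ such that $|\Vc|\ge1/C$ on $\Kc_h=\Kc\cap\{\Gc\le h\}$. On $E$ we have
\[
 \frac d{dt}\Gc(\rho_t)\le-\big\la\rho_t,|D(\log\rho_t+G_0\rho_t)|^2\big\ra+C(\eps+1/\gamma).
\]
The first term is at most $-1/C$ when $\Gc(\rho_t)$ is near $h$. So for small $\eps$ and large $\gamma$, the path $\rho$ stays in $\Kc_h$ on $E$.

Suppose that $\rho\in\Kc_h$ and a smooth $w$ satisfy
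\[
 \Delta\rho+\dv(\rho Dw)+(c-\la\rho,c\ra)\rho=0,\qquad\|w-f_0(\cdot,\rho)\|_1\le C/\gamma .
\]
Then $\log\rho+w+\eps\psi_1[\rho]$ is constant. We integrate its gradient against $\rho$. Since $\la\rho,D\log\rho\ra=\la\rho,DG_0\rho\ra=0$, we get $\eps|\Vc(\rho)|\le C/\gamma$. Having fixed $\eps$, we choose $\gamma$ so large that this is impossible.

Taking $w=U[\rho]$ shows that $\Kc_h$ contains no steady state. If $\rho_t$ converged on $E$, we could take for $w$ a limit point of $\int_t^{t+1}u_s\,ds$, which is also excluded. Since $\mu_t$ and $\rho_t$ have the same limit points, the proof is complete.\qed

\appendix
\section{Proof of Proposition~\ref{prop:exist}}\label{app:nash}

Let $\bar C=(R^2/2+\sup|f|)/\gm$. Consider the closed convex subset of $\prod_{N\ge1}C^1(\T^N)$ formed by the sequences $w=(w^N)$ such that $|w^N|\le\bar C$ and $w^N$ is symmetric in $x_2,\dots,x_N$. Given $w$ and $x\in\T^N$, set $a_j(x)=\Pi_A(-D_1w^N(x_j,x_{-j}))$. Let $x^{j,\ell}$ be obtained from $x$ by replacing $x_j$ with $\ell$ copies of it. Define $v^N$ by the linear elliptic equation
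\begin{multline*}
 \sum_{j=1}^N\big(\Delta_jv^N+a_j\cdot D_jv^N-\gamma(x_j)v^N\big)+\tfrac12|a_1|^2+f\Big(x_1,\frac1N\sum_j\delta_{x_j}\Big)\\
 +\sum_{j=2}^N\gamma(x_j)\sum_\ell p_\ell(x_j)\,w^{N+\ell-1}(x^{j,\ell})=0 .
\end{multline*}
By~\cite[Chapter~9]{GT} it has a unique solution, bounded in $W^{2,p}$ for each $N$ and $p<\infty$, independently of $w$. Uniqueness gives the symmetry of $v^N$, and the maximum principle gives $|v^N|\le\bar C$. Thus $w\mapsto v$ preserves our set and has relatively compact range for the product topology. It is continuous by dominated convergence and uniqueness. The Schauder--Tychonoff theorem provides a fixed point $v$.

Let every agent use the corresponding feedback. Between two deaths, the positions solve an equation with bounded drift and additive nondegenerate noise, which has a strong solution~\cite{Veretennikov}. Deaths and litters are generated by Poisson measures as in~\cite[Section~2.1]{CRT}. There is no explosion, since the mean birth rate is bounded. This defines a play.

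Fix $k$ and $\beta$. During the life of $k$, let $v_t$ be $v^{N_t}$ evaluated at the current configuration with $k$ listed first. Let $v_t=0$ from $T_k$ on. By the It\^o--Krylov formula~\cite{Krylov}, under $\P^{k,\beta}$ the process
\[
 v_t+\int_{S_k}^tI^k_s\big(\tfrac12|\beta_s|^2+f(X^k_s,\mu_s)\big)ds,\qquad t\ge S_k,
\]
has drift $\frac12I^k(|\beta+D_1v^{N_t}|^2-|a_1+D_1v^{N_t}|^2)\ge0$, with equality for $\beta=\alpha^k$. The process is dominated by $C(1+T_k-S_k)$, which is integrable on $\{S_k<\infty\}$. Since $\P^{k,\beta}=\P$ on $\Fc_{S_k}$, we conclude that
\[
 \E^{k,\beta}[\Cc_k(\beta)]\ge\E[v_{S_k}\1_{S_k<\infty}]=\E[\Cc_k(\alpha^k)].
\]
The play is therefore a Nash equilibrium.\qed

\section{The Stochastic HJB Equation}\label{app:hjb}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $P$ be the propagator of $\Delta+b\cdot D-\gamma$. For smooth $\varphi$, the process $s\mapsto P^*_{t,s}\varphi$ is adapted, bounded and Lipschitz in $L^2$. The product rule for $\la P^*_{t,s}\varphi,w_s\ra$ gives
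\[
 w_t=\E_t\Big[P_{t,T}w_T+\int_t^TP_{t,s}g_s\,ds\Big].
\]
By the maximum principle, $P_{t,s}$ has norm at most $e^{-\gm(s-t)}$ on $C^0$. By (P1) and (P2), its norm on $C^j$ is at most $C_je^{-\gm(s-t)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hjb}]
We use the standard inequalities
\begin{equation}\label{eq:tame}
 \|e^{s\Delta}\varphi\|_{j+1}\le C(1+s^{-1/2})\|\varphi\|_j,\qquad\big\||D\varphi|^2\big\|_j\le C_j\|\varphi\|_1\|\varphi\|_{j+1}.
\end{equation}

(i) We first solve~\eqref{eq:hjb} on $[0,T]$ with $u_T=0$. On an interval ending at $T'\le T$, its mild form is
\begin{equation}\label{eq:mild}
 u_t=\E_t\Big[e^{(T'-t)\Delta}u_{T'}+\int_t^{T'}e^{(s-t)\Delta}\big(f(\cdot,\mu_s)-\gamma u_s-\tfrac12|Du_s|^2\big)ds\Big].
\end{equation}
Each Picard iterate is the sum of a martingale and a time integral, so it has a c\`adl\`ag version and is a smooth field. By~\eqref{eq:tame}, the iteration contracts for the essential supremum of the $C^1$ norm, on an interval whose length depends only on the data and on a bound for $\|u_{T'}\|_1$. The second inequality in~\eqref{eq:tame} is linear in the highest norm. So the singular Gr\"onwall lemma bounds the iterates in every $C^j$ on the same interval, and they converge in every $C^j$ by interpolation.

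(ii) Lemma~\ref{lem:linear} with $j=0$ and $b=-\frac12Du$ gives $|u|\le\sup|f|/\gm$. A directional derivative $\partial u$ solves the linear equation with $b=-Du$ and $g=\partial f-u\,\partial\gamma$, so $|Du|\le R_0$. Hence the solution extends to $[0,T]$.

Let $\Lambda_j<\infty$ be the essential supremum of $\|u_t\|_j$ over $[0,T]$. Taking $T'=(t+h)\wedge T$ in~\eqref{eq:mild}, with $h\le1$, we get
\[
 \Lambda_{j+1}\le C_jh^{-1/2}\Lambda_j+C_jh^{1/2}(1+\Lambda_{j+1}).
\]
Choosing $h$ small and arguing by induction bounds every $\Lambda_j$ independently of $T$.

(iii) The difference of two solutions $u$ and $u'$ solves the linear equation with $b=-\frac12(Du+Du')$ and $g=0$. By Lemma~\ref{lem:linear}, $\|u_t-u'_t\|_j\le C_je^{-\gm(T-t)}$ if both are defined on $[0,T]$. This proves convergence as $T\to\infty$, and uniqueness.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AS} N.~I. Al-Najjar and R.~Smorodinsky. Pivotal players and the characterization of influence. \emph{J. Econom. Theory}, 92, 2000.
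\bibitem{Aronson} D.~G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22, 1968.
\bibitem{AH} S.~Asmussen and H.~Hering. Strong limit theorems for general supercritical branching processes with applications to branching diffusions. \emph{Z. Wahrsch. Verw. Gebiete}, 36, 1976.
\bibitem{Benaim} M.~Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}. Springer, 1999.
\bibitem{BC} A.~Briani and P.~Cardaliaguet. Stable solutions in potential mean field game systems. \emph{NoDEA}, 25, 2018.
\bibitem{CaoRT} W.~Cao, Z.~Ren and X.~Tan. Quantitative weak propagation of chaos for McKean--Vlasov branching diffusion processes. arXiv:2601.08330, 2026.
\bibitem{CDLL} P.~Cardaliaguet, F.~Delarue, J.-M. Lasry and P.-L. Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.
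\bibitem{CJR} M.~Cirant, J.~Jackson and D.~F. Redaelli. A non-asymptotic approach to monotone stochastic differential games with many players. arXiv:2505.01526, 2025.
\bibitem{CRT} J.~Claisse, Z.~Ren and X.~Tan. Mean field games with branching. arXiv:1912.11893, 2019.
\bibitem{Freedman} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.}, 1, 1973.
\bibitem{FLP} D.~Fudenberg, D.~Levine and W.~Pesendorfer. When are nonanonymous players negligible? \emph{J. Econom. Theory}, 79, 1998.
\bibitem{GPPP} G.~Giacomin, K.~Pakdaman, X.~Pellegrin and C.~Poquet. Transitions in active rotator systems: invariant hyperbolic manifold approach. \emph{SIAM J. Math. Anal.}, 44, 2012.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{HS} J.~Hofbauer and G.~Sorger. Perfect foresight and equilibrium selection in symmetric potential games. \emph{J. Econom. Theory}, 85, 1999.
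\bibitem{Hofer} F.~H\"ofer. Convergence of potential mean-field games via Lyapunov methods. arXiv:2604.17639, 2026.
\bibitem{HMC} M.~Huang, R.~P. Malham\'e and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6, 2006.
\bibitem{Kazamaki} N.~Kazamaki. \emph{Continuous Exponential Martingales and BMO}. Springer, 1994.
\bibitem{KS} H.~Kesten and B.~P. Stigum. A limit theorem for multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.}, 37, 1966.
\bibitem{Kobylanski} M.~Kobylanski. Backward stochastic differential equations and partial differential equations with quadratic growth. \emph{Ann. Probab.}, 28, 2000.
\bibitem{Krylov} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{Lacker} D.~Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.}, 30, 2020.
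\bibitem{LLF} D.~Lacker and L.~Le~Flem. Closed-loop convergence for mean field games with common noise. arXiv:2107.03273, 2021.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2, 2007.
\bibitem{Metivier} M.~M\'etivier. \emph{Semimartingales}. De Gruyter, 1982.
\bibitem{Peng} S.~Peng. Stochastic Hamilton--Jacobi--Bellman equations. \emph{SIAM J. Control Optim.}, 30, 1992.
\bibitem{PT} D.~Possama\"i and L.~Tangpi. Non-asymptotic convergence rates for mean-field games: weak formulation and McKean--Vlasov BSDEs. Preprint, 2021.
\bibitem{Veretennikov} A.~Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR Sb.}, 39, 1981.
\end{thebibliography}

\end{document}
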